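\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\e}{\varepsilon}
\newcommand{\vr}{\varrho}
\newcommand{\vt}{\vartheta}
\newcommand{\pt}{\partial}
\newcommand{\df}{\,\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
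\newcommand{\fb}{\mathfrak b}
\newcommand{\fq}{\mathfrak q}
\newcommand{\sd}{\mathsf d}
\newcommand{\cost}{\mathsf C}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bfseries Boundary Observability for Degenerate Parabolic Equations with Variational Boundary Conditions, and a Sharp Criterion for the Dirichlet Problem on Smooth Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\pt_ty-\Div(A\nabla y)=0$, $A=\mathrm{diag}(1,\dots,1,x_N^\al)$, on a bounded $C^3$ domain in $\{x_N>0\}$ that touches $\{x_N=0\}$. Yang and Guo proved observability from the whole upper boundary for the Dirichlet problem, with $\al\in(0,1)$, on convex domains with a flat face. They left the Neumann problem open. We first prove observability for all nonnegative symmetric variational boundary conditions, including Neumann, Robin and mixed ones. This holds on every such $C^3$ domain if $\al\in(0,1)$, and in the optimal range $\al\in(0,2)$ on $C^\infty$ convex domains with a flat face. The observation is made on any space-time set of positive measure in a nondegenerate boundary patch that carries a Dirichlet or Neumann condition. The cost has the optimal order $e^{C/T}$. Next, for the Dirichlet problem and any $\al>0$, we prove observability whenever $\int_0W(s)s^{-\al/2}\,\mathrm ds<\infty$, where $W(s)^{-2}$ is the first Dirichlet eigenvalue of the section at height $s$. On convex domains this condition is also necessary for observation away from the degeneracy. For a ball it reads $\al<3$.
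\end{abstract}

\section{Introduction}

In one dimension, the equation $\pt_ty-\pt_x(x^\al\pt_xy)=0$ is null controllable from a region away from $x=0$ exactly when $\al<2$; see \cite{CMV1,CMV2}. The memoir \cite{CMV2} also treats planar domains on whose entire boundary the normal diffusion vanishes.

Less is known when only part of the boundary is degenerate. On the cylinder $\mathbb T\times(0,1)$, observability from interior measurable sets is obtained in \cite{YGGS} for $\al\in(0,1)$ and in \cite{Cyl} for $\al\in[1,2)$. Liu and Wu \cite{LW} prove sharp spectral inequalities for a different class of operators, which degenerate in all directions. The works closest to ours are \cite{YG,YGSZ}, which we describe after stating the problem.

We consider
\begin{equation}\label{eq}
\begin{cases}
\pt_ty-\Div(A\nabla y)=0&\text{in }Q=\Om\times(0,T),\\
y(0)=y^0\in L^2(\Om),
\end{cases}
\qquad A=\mathrm{diag}(1,\dots,1,x_N^\al),\quad\al>0.
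\end{equation}
Throughout, $N\ge2$ and $\Om\subset\R^{N-1}\times(0,\infty)$ is a bounded connected open set with $\pt\Om\in C^3$ and $\Ga_N^0=\pt\Om\cap\{x_N=0\}\neq\emptyset$. We say that $\Om$ has a \emph{flat face} if $\Ga_N^0$ has an interior point relative to $\{x_N=0\}$.

Yang and Guo \cite[Theorem 1.2]{YG} assume that $\al\in(0,1)$, that $\Om$ is convex with a flat face, and that $y=0$ on $\pt\Om$. After time reversal their result reads
\begin{equation}\label{YG}
\int_\Om y(T)^2\df x\le C\iint_{\Ga^+\times(0,T)}|\pt_\nu y|^2\df S\df t,\qquad \Ga^+=\{x\in\pt\Om:A\nu\cdot e_N>0\}.
\end{equation}
They leave the Neumann problem open. In \cite{YGSZ} their shape design method is carried over to $\al\in[1,2)$, with a Neumann condition on the degenerate part of the boundary and a Dirichlet condition on all the rest. We improve \eqref{YG} with respect to the boundary condition, the exponent, the domain, the observation set and the dependence on $T$.

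\begin{notation}
Write $x=(x',s)$ with $s=x_N$, and $\Om_s=\{x':(x',s)\in\Om\}$. Since $\nu=-e_N$ on $\Ga_N^0$, there is $\de_0>0$ such that $\nu\cdot e_N<0$ on $\pt\Om\cap\{s\le\de_0\}$. Hence
\begin{equation}\label{mono}
\emptyset\ne\Om_s\subset\Om_{s'}\qquad(0<s<s'\le\de_0).
\end{equation}
Let $W(s)=\lambda_1(\Om_s)^{-1/2}$, where $\lambda_1$ is the first Dirichlet eigenvalue of $-\Delta_{x'}$. This function is bounded and nondecreasing on $(0,\de_0]$.

Put $\Ga=\pt\Om\setminus\Ga_N^0$ and $Du=(\nabla_{x'}u,s^{\al/2}\pt_su)$. Let $H^1_\al=\{u\in L^2(\Om):Du\in L^2(\Om)\}$, and let $H^1_{\al,0}$ be the closure of $C_c^\infty(\Om)$ in $H^1_\al$. The norm and scalar product of $L^2(\Om)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. We write $f\asymp g$ if $cg\le f\le Cg$. We fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.
\end{notation}

\begin{definition}
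A \emph{variational boundary condition} consists of a subspace $V$ with $H^1_{\al,0}\subset V\subset H^1_\al$ and a nonnegative symmetric form $\fb$ on $V$, vanishing on $H^1_{\al,0}$, such that
\[
\fq(u,v)=\int_\Om Du\cdot Dv\df x+\fb(u,v)
\]
is closed on $V$. The solution of \eqref{eq} is $y(t)=e^{-t\cA}y^0$, where $\cA\ge0$ is the self-adjoint operator of $\fq$.

Let $\Ga_0\subset\Ga$ be nonempty and relatively open. The condition is \emph{Dirichlet on} $\Ga_0$ if all elements of $V$ vanish on $\Ga_0$; we then observe $\cB y=\pt_\nu y$. It is \emph{Neumann on} $\Ga_0$ if each $u\in C^1_c(\Om\cup\Ga_0)$ lies in $V$ and has $\fb(u,u)=0$; we then observe $\cB y=y$.
\end{definition}

The Dirichlet problem is $V=H^1_{\al,0}$ and the Neumann problem is $V=H^1_\al$, both with $\fb=0$ and $\Ga_0=\Ga$. Mixed conditions with an arbitrary interface, Robin conditions with a nonnegative coefficient, and nonlocal conditions are allowed outside $\Ga_0$.

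We always assume that the condition is Dirichlet or Neumann on $\Ga_0$, and that $\Ga_*\subset\Ga_0$ is a compact set of positive surface measure. Let $\cost(T)\in(0,\infty]$ be the best constant in
\[
\|y(T)\|\le\cost(T)\,\|\cB y\|_{L^2(\Ga_*\times(0,T))}.
\]
We prove two theorems.

\begin{theorem}\label{T1}
Consider \eqref{eq} with a variational boundary condition that is Dirichlet or Neumann on $\Ga_0$.
\begin{enumerate}
\item[(i)] Assume one of the following:
\begin{enumerate}
\item[(a)] $0<\al<1$;
\item[(b)] $\Om$ is convex with a flat face, $\pt\Om\in C^k$ for an integer $k\ge3$, and $0<\al<2-2/k$.
\end{enumerate}
For each $m>0$ there is $C=C(\Om,\al,\Ga_0,\Ga_*,m)$ such that
\begin{equation}\label{obs}
\|y(T)\|\le e^{C/T}\iint_E|\cB y|\df S\df t
\end{equation}
for all $y^0\in L^2(\Om)$, all $T\in(0,1]$ and all measurable $E\subset\Ga_*\times(0,T)$ with $|E|\ge mT$.
\item[(ii)] For every $\al>0$ there is $c>0$ such that $\cost(T)\ge e^{c/T}$ for small $T$.
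\item[(iii)] If $\Om$ is convex with a flat face and $\al\ge2$, then $\cost(T)=\infty$ for all $T>0$.
\end{enumerate}
\end{theorem}

Case (a) contains \eqref{YG} and settles the Neumann problem in the whole range of \cite{YG}, without convexity. On $C^\infty$ convex domains with a flat face, observability holds exactly for $\al<2$, under each of these boundary conditions. Without a flat face, the Dirichlet problem can remain observable beyond $\al=2$.

\begin{theorem}\label{T2}
Consider the Dirichlet problem with any $\al>0$, and let
\[
I=\int_0^{\de_0}\frac{W(s)}{s^{\al/2}}\df s.
\]
\begin{enumerate}
\item[(i)] If $I<\infty$, then for every $T>0$ and every measurable $E\subset\Ga\times(0,T)$ with $|E|>0$ there is $C$ such that $\|y(T)\|\le C\iint_E|\pt_\nu y|\df S\df t$ for all $y^0$. If $\al<2$, then $I<\infty$ and the conclusion of Theorem \ref{T1}(i) holds.
\item[(ii)] If $\Om$ is convex and $I=\infty$, then $\cost(T)=\infty$ for all $T>0$ and all compact $\Ga_*\subset\Ga$. In particular \eqref{YG} fails.
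\item[(iii)] If $\Om$ is convex and $W(s)\asymp s^a$ with $a>0$, then, as $T\to0$,
\[
\log\cost(T)\asymp
\begin{cases}
T^{-1},&0<\al<2,\\
T^{-1}\log^2(1/T),&\al=2,\\
T^{-\frac{2a+\al-2}{2a-\al+2}},&2<\al<2+2a.
\end{cases}
\]
\end{enumerate}
\end{theorem}

For a ball $a=1/2$. Thus \eqref{YG} holds on a ball exactly when $\al<3$, and $\log\cost(T)\asymp T^{-(\al-1)/(3-\al)}$ for $2<\al<3$. Two questions are not answered here: general boundary conditions for $1\le\al<2$ outside case (b), and a necessary and sufficient condition on nonconvex domains.

The main new tool is a Carleman weight whose gradient vanishes on $\pt\Om$. It is combined with a multiplier that is constant on $\pt\Om$, so that the boundary condition enters only through $\fb\ge0$. The weight has to follow the transition from the degenerate to the nondegenerate part of the boundary. A convexification similar to our \eqref{mu} appears in \cite{LW}. For uniformly elliptic mixed problems, Carleman estimates were obtained by microlocal methods in \cite{CR}.

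Several other ingredients are borrowed. The elliptic lifting goes back to \cite{LR}. The treatment of measurable boundary sets follows \cite{AEWZ,CLL}, and the use of \cite{LM} together with a reflection follows \cite{BM}. The telescoping sum is that of \cite{M2,PW}, with a different choice of time intervals. For $\al\ge2$ the domain is an infinite horn in the metric $A^{-1}$. Miller \cite[Remark 3.2]{M1} used Gaussian bounds to show that the heat equation on a rod of radius $R(z)$ is not controllable from a bounded set if $zR(z)\to\infty$. Our lower bounds for the cost use his idea. The proof of Theorem \ref{T2}(ii) uses Doob's transform and is motivated by the theory of intrinsic ultracontractivity \cite{BD,DS}.

Section \ref{S2} collects facts on the solution spaces. Section \ref{S3} describes the shape of $\Om$ in the metric $A^{-1}$ and derives a Rellich inequality by inner variations. The Carleman estimates are proved in Section \ref{S4} and the observability inequalities in Section \ref{S5}. Section \ref{S6} contains the negative results and the lower bounds.

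\section{Solution spaces}\label{S2}

\subsection{Intrinsic coordinates and multipliers}

Define $r=s^{1-\al/2}/(1-\al/2)$ if $\al<2$. If $\al\ge2$, define the \emph{depth} $\xi=\int_s^{\de_0}\sigma^{-\al/2}\df\sigma$ and put $r=-\xi$. Let $\tOm$ be the image of $\Om$ in the coordinates $(x',r)$. We identify functions on $\Om$ and on $\tOm$. Then $D$ is the Euclidean gradient in $(x',r)$, and $D^2$ denotes the corresponding Hessian. Integrals are taken with respect to $\mathrm dx=s^{\al/2}\df x'\df r$. For a vector field $X$ put
\[
\Div_\al X=D\cdot X+bX_N,\qquad b=\tfrac\al2s^{\al/2-1},\qquad \Lambda u=\Div_\al Du=\Div(A\nabla u).
\]
If $\al\ge2$, then $b$ and $\pt_rb$ are bounded on $\Om$. If $\al<2$, then $b=\kappa/r$ with $\kappa=\al/(2-\al)$, and the Euclidean distance $\sd$ to $\pt\tOm$ satisfies $\sd\le r$.

We work in two settings:
\begin{itemize}
\item[(I)] a variational boundary condition, under hypothesis (a) or (b) of Theorem \ref{T1};
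\item[(II)] the Dirichlet problem, with any $\al>0$.
\end{itemize}
A function $\phi\in C^2(\Om)$ is \emph{admissible} if $\phi,D\phi,D^2\phi,\Lambda\phi$ are bounded and the following holds. In (I), $|\phi-\phi_0|+|D\phi|\le C\sd$ for some constant $\phi_0$. In (II), $\phi$ depends only on $r$ and is constant for $s\ge\de_0$. A \emph{multiplier} is a bounded locally Lipschitz function $\psi$ with $D\psi$ bounded. In (I) we also require $|\psi-\psi_0|\le C\sd$ for some constant $\psi_0$.

\begin{lemma}\label{L:mult}
\begin{enumerate}
\item[(i)] In (I), if $u\in H^1_\al$ and $u/\sd\in L^2$, then $u\in H^1_{\al,0}$.
\item[(ii)] Let $X$ be locally Lipschitz, with $X$ and $\Div_\al X$ bounded. In (I) assume also $|X|\le C\sd$. Then $\int_\Om X\cdot D(uv)=-\int_\Om uv\Div_\al X$ for $u,v\in V$.
\item[(iii)] If $\psi$ is a multiplier and $u,v\in V$, then $\psi u\in V$. In (I), $\fb(\psi u,v)=\psi_0\fb(u,v)$.
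\item[(iv)] If $\phi$ is admissible and $u\in D(\cA)$, then $\phi u\in D(\cA)$ and
$\cA(\phi u)=\phi\cA u-2D\phi\cdot Du-u\Lambda\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (I) let $\chi_n=1-\chi(n\sd)$. This function has compact support in $\Om$, and $|D\chi_n|\le C\sd^{-1}1_{\{\sd\le2/n\}}$. Under the hypothesis of (i), $\chi_nu\to u$ in $H^1_\al$ by dominated convergence. For (ii), apply the identity to $\chi_nX$ and let $n\to\infty$. For (iii), note that $(\psi-\psi_0)u\in H^1_{\al,0}$ by (i). By the Cauchy--Schwarz inequality, $\fb$ vanishes as soon as one argument lies in $H^1_{\al,0}$. In (II), both (ii) and (iii) follow from the density of $C_c^\infty(\Om)$.

Finally, (iii) gives $\fq(\phi u,v)=\fq(u,\phi v)+\int_\Om D\phi\cdot(uDv-vDu)$ for $v\in V$. Applying (ii) with $X=D\phi$ yields (iv).
\end{proof}

By the spectral theorem, $y\in C^\infty((0,\infty);D(\cA^j))$ for all $j$, the norm $\|y(t)\|$ is nonincreasing, and $\int_0^\infty\|Dy\|^2\df t\le\frac12\|y^0\|^2$.

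\subsection{Regularity away from the degeneracy}\label{S:refl}

Near a point of $\Ga_0$ take boundary normal coordinates for the smooth metric $A^{-1}$. They are of class $C^2$, and they turn $\Lambda$ into $J^{-1}\Div(J\,\mathrm{diag}(A',1)\nabla)$, with $J>0$ and $A'>0$ of class $C^1$. The even extensions of $J$ and $A'$ across the flattened boundary are Lipschitz. The odd (Dirichlet) or even (Neumann) extension of a weak solution is again a weak solution.

The interior $L^p$ estimates for elliptic and parabolic equations \cite{GT,LSU} now give two facts. First, there is $n_0=n_0(N)$ such that, for each compact $\cK\subset\Om\cup\Ga_0$,
\begin{equation}\label{ell}
\|u\|_{C^{1,1/2}(\cK)}\le C\|(1+\cA)^{n_0}u\|.
\end{equation}
Second, let $O$ be the intersection of $\Om$ with a neighborhood of $\Ga_*$, and let $y^0=0$ on $O$. Extending $y$ by zero to $O\times(-\infty,0)$, we get
\begin{equation}\label{par}
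\sup_{\Ga_*\times(0,T)}|\cB y|\le C\|y\|_{L^1(O\times(0,T))}.
\end{equation}
These constants depend neither on $T$ nor on the boundary condition outside $\Ga_0$.

\section{Shape of the domain and inner variations}\label{S3}

\begin{lemma}\label{L:shape}
Under (a) or (b), $\tOm$ is a $C^{1,\sigma}$ domain for some $\sigma\in(0,1)$.
\end{lemma}

\begin{proof}
Only the points of $\Ga_N^0$ need attention. Near such a point $\Om=\{s>g(x')\}$, with $0\le g\le1$. Put $k=2$ in case (a), so that $\al<2-2/k$ in both cases. We claim that, on a smaller ball,
\begin{equation}\label{glaeser}
|\nabla^jg|\le Cg^{1-j/k},\qquad j=1,2.
\end{equation}
For $k=2$ this is the classical inequality $|\nabla g|^2\le Cg$ for nonnegative $C^2$ functions.

In case (b), $g$ is convex. It vanishes on some ball $B'$ in the chart, because $\Ga_N^0$ is convex with nonempty interior. For $\zeta\in B'$ and $0<t\le1$ we therefore have $0\le g(x'+t(\zeta-x'))\le g(x')$. By Taylor's formula, the polynomial $\sum_{j<k}\frac{t^j}{j!}\nabla^jg(x')(\zeta-x')^j$ is bounded by $g(x')+Ct^k$ on $B'$. All norms on polynomials of degree less than $k$ are equivalent, so $t^j|\nabla^jg(x')|\le C(g(x')+t^k)$. Letting $t\to g(x')^{1/k}$ gives \eqref{glaeser}.

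Locally $\pt\tOm$ is the graph of a multiple of $G=g^{1-\al/2}$. Choose $\sigma\in(0,1)$ with $1+\sigma\le k(1-\al/2)$. By \eqref{glaeser}, $H=g^{1/k}$ is Lipschitz, and on $\{g>0\}$
\[
G\le CH^{1+\sigma},\qquad|\nabla G|\le CH^\sigma,\qquad|\nabla^2G|\le CH^{\sigma-1}.
\]
The first bound shows that $\nabla G$ exists and vanishes on $\{g=0\}$. Use the third bound if $|x'-\zeta|\le cH(x')$ and the second one otherwise. In both cases $|\nabla G(x')-\nabla G(\zeta)|\le C|x'-\zeta|^\sigma$.
\end{proof}

\begin{lemma}\label{L:dist}
Under (a) or (b) there are $\eta\in(0,\frac12)$ and $\vr\in C^\infty(\tOm)$ with $\vr\asymp\sd$ such that, where $\vr$ is small,
\begin{equation}\label{rho}
\vr\le2r,\qquad\bigl||D\vr|-1\bigr|+\vr|D^2\vr|+\frac\vr r\,|D\vr-e_N|\le C\vr^{2\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $n$ be the inner unit normal of $\tOm$. By Lemma \ref{L:shape}, $(0,n)$ is a $C^{1,\sigma}$ jet on $\pt\tOm$. Its Whitney extension $\vr$ belongs to $C^{1,\sigma}(\R^N)$, is smooth off $\pt\tOm$, and satisfies $|D^2\vr|\le C\sd^{\sigma-1}$; see \cite[Chapter VI, \S2.3]{St}. If $P$ is a nearest boundary point, then $\vr=\sd+O(\sd^{1+\sigma})$ and $D\vr=n(P)+O(\sd^\sigma)$. We modify $\vr$ away from the boundary to make it positive in $\tOm$.

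Suppose that $\vt=|n(P)-e_N|>0$, and let $e=(n(P)-e_N)/\vt$. Then $e\cdot n(P)=\vt/2$ and $e\cdot e_N=-\vt/2$. Since $\vr(P+te)\ge t\vt/2-Ct^{1+\sigma}$, the points $P+te$ with $0<t\le c\vt^{1/\sigma}$ lie in $\tOm\subset\{r>0\}$. Hence $\vt^{1+1/\sigma}\le CP_N\le2Cr$. With $2\eta=\sigma/(1+\sigma)$ we obtain $|D\vr-e_N|\le Cr^{2\eta}$. As $\vr\le2r$, this proves \eqref{rho}.
\end{proof}

In setting (II) with $\al<2$ we put $\vr=r$. Then \eqref{rho} is trivially true.

The next lemma replaces the approximation of domains in \cite{YG}. It needs no boundary regularity of $z$.

\begin{lemma}\label{L:rellich}
Let $\phi$ be admissible, and in (II) nondecreasing in $r$. Then, for $z\in D(\cA)$,
\[
2(\cA z,D\phi\cdot Dz)\ge\int_\Om\bigl(2D^2\phi(Dz,Dz)-\Lambda\phi\,|Dz|^2\bigr)\df x.
\]
\end{lemma}

\begin{proof}
For small $\e>0$ let $\theta_\e=\mathrm{id}-\e D\phi$, in the coordinates $(x',r)$, and let $z_\e=z\circ\theta_\e$. Since $D^2\phi$ and $b\,\pt_r\phi$ are bounded, $\theta_\e$ changes the measure $\mathrm dx$ by a factor that is $1+O(\e)$ uniformly. Pointwise this factor is $1-\e\Lambda\phi+o(\e)$.

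In (I), the extension of $D\phi$ by zero is Lipschitz on $\R^N$. So $\theta_\e$ is a bi-Lipschitz bijection of $\R^N$ that fixes the complement of $\tOm$, and it maps $\tOm$ onto itself. In (II) we extend $z$ by zero. In both settings
\begin{equation}\label{diffq}
z_\e-z=-\int_0^\e D\phi\cdot(Dz)\circ\theta_\sigma\df\sigma,
\end{equation}
and therefore $(z_\e-z)/\e\to-D\phi\cdot Dz$ in $L^2(\Om)$.

We claim that $z_\e-z\in H^1_{\al,0}$. In (I) this follows from \eqref{diffq}, $|D\phi|\le C\sd$ and Lemma \ref{L:mult}(i). In (II), $\theta_\e^{-1}$ moves points vertically upward within $\{s\le\de_0\}$ and fixes all other points. By \eqref{mono}, composition with $\theta_\e$ maps $C_c^1(\Om)$ into itself, and by density it maps $H^1_{\al,0}$ into itself.

Thus $z_\e\in V$ and $\fb(z_\e,z_\e)=\fb(z,z)$, so that
\[
\|Dz_\e\|^2-\|Dz\|^2=\fq(z_\e,z_\e)-\fq(z,z)\ge2\fq(z,z_\e-z)=2(\cA z,z_\e-z).
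\]
Now $Dz_\e=(1-\e D^2\phi)(Dz)\circ\theta_\e$. Change variables by $\theta_\e$ and use dominated convergence. The left side divided by $\e$ then tends to $\int_\Om(\Lambda\phi|Dz|^2-2D^2\phi(Dz,Dz))$, and the lemma follows.
\end{proof}

\section{Carleman estimates}\label{S4}

\subsection{Computation}

Let $\phi$ be as in Lemma \ref{L:rellich}. Let $\psi$ be a multiplier, with $\psi_0\ge0$ in (I). Put $p=\psi-\Lambda\phi$ and
\begin{align*}
\cQ(z)=\int_\Om\Bigl[&2D^2\phi(Dz,Dz)+p|Dz|^2+z\,D\psi\cdot Dz\\
&+\bigl(2D^2\phi(D\phi,D\phi)-p|D\phi|^2-\tfrac12p^2\bigr)z^2\Bigr]\df x.
\end{align*}

\begin{lemma}\label{L:comp}
Let $\gamma\in C^2([0,T])$, $v\in C_c^\infty((0,T);D(\cA))$ and $z=e^{\phi-\gamma}v$. Then
\[
\|e^{\phi-\gamma}(\pt_t+\cA)v\|_{L^2(Q)}^2\ge2\int_0^T\cQ(z)\df t+\iint_Q(2\gamma'p-\gamma'')z^2\df x\df t.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{L:mult}(iv), $z(t)\in D(\cA)$ and $e^{\phi-\gamma}(\pt_t+\cA)v=P_1z+P_2z-pz$, where
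\[
P_1z=\pt_tz+2D\phi\cdot Dz+\psi z,\qquad P_2z=\cA z-|D\phi|^2z+\gamma'z.
\]
The squared norm is at least
\[
\tfrac12\|P_1z+P_2z\|_{L^2(Q)}^2-\|pz\|_{L^2(Q)}^2\ge2(P_1z,P_2z)_{L^2(Q)}-\|pz\|_{L^2(Q)}^2.
\]
We split the scalar product into three parts.

\emph{a)} Integration in $t$ gives $(\pt_tz,P_2z)_{L^2(Q)}=-\frac12\iint_Q\gamma''z^2$.

\emph{b)} By Lemma \ref{L:mult}(iii), $(\cA z,\psi z)\ge\int_\Om(\psi|Dz|^2+zD\psi\cdot Dz)$. Adding Lemma \ref{L:rellich},
\[
(2D\phi\cdot Dz+\psi z,\cA z)\ge\int_\Om\bigl(2D^2\phi(Dz,Dz)+p|Dz|^2+zD\psi\cdot Dz\bigr).
\]

\emph{c)} Lemma \ref{L:mult}(ii) with $X=(\gamma'-|D\phi|^2)D\phi$ gives
\[
\bigl(2D\phi\cdot Dz+\psi z,(\gamma'-|D\phi|^2)z\bigr)=\int_\Om\bigl(2D^2\phi(D\phi,D\phi)-p|D\phi|^2+\gamma'p\bigr)z^2.
\]
Summing the three parts proves the lemma.
\end{proof}

Below we specify $\phi$ and $\psi$ only on a set $\Sigma$ outside which $v$ vanishes. They are continued outside $\Sigma$ in any way that meets the requirements above.

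\subsection{Estimation for $\al<2$}

We use a small parameter $\de$, a collar $\Sigma=\{\vr\le\vr_1\}$ with $\vr_1=\vr_1(\de)\le1$, and a large parameter $K\ge1$. They are chosen in this order. Until they are fixed, the constants $c,C$ are independent of $\de,K,\tau$, and $C_\de$ may depend on $\de$ but not on $K,\tau$. For $\tau\ge2K/\vr_1$ put
\begin{equation}\label{mu}
\e=\frac K\tau,\qquad\omega=\frac\tau\e=\frac{\tau^2}K,\qquad\ell=\vr+\e,\qquad\mu(\vr)=\tau\bigl(\e\ell^{-2}+\ell^{\eta-1}\bigr).
\end{equation}
On $\Sigma$ we have $\tau/2\le\mu\le2\omega$, $\mu\le C\tau/\ell$ and $|\mu'|\le C\mu/\ell$. Moreover $\mu\asymp\omega$ for $\vr\le2\e$.

\emph{Step 1: a model function.} Regard $\vr$ and $r$ as independent variables with $0\le\vr\le2r$. Let
\[
\pt=\pt_\vr+\pt_r,\qquad\Lambda_0=\pt^2+\frac\kappa r\,\pt,\qquad\vt=1-\frac\vr r,
\]
so that $\pt\vt=-\vt/r$. For $0<\vt\le1$ put
\[
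H(\vt)=\frac{\vt^2}2+\vt^{1+\kappa}\int_\vt^1\sigma^{-\kappa}\df\sigma,\qquad B_0=\frac{r^2}{1+\kappa}\Bigl(\frac12-H(\vt)\Bigr).
\]
Then $B_0=0$ at $\vr=0$, and differentiation gives
\[
\pt B_0=\frac{r(1-\vt^{1+\kappa})}{1+\kappa},\qquad\pt^2B_0=\frac{1+\kappa\vt^{1+\kappa}}{1+\kappa},\qquad\Lambda_0B_0=1.
\]
In particular $\pt^jB_0\asymp\vr^{2-j}$ for $j=0,1,2$. To remove the singularity at $\vt=0$, define
\[
B=\frac{r^2}{1+\kappa}\Bigl(\frac12-\bigl(1-\chi(\vt/\de^2)\bigr)H(\vt)\Bigr),
\]
which means $r^2/(2+2\kappa)$ for $-1\le\vt\le\de^2$. We have $|H|+|\vt H'|+|\vt^2H''|\le C\vt$. So for $\vt>0$ and $j\le2$, the function $\pt^j(B-B_0)$ is $O(\de^2r^{2-j})$, and it vanishes unless $\vt\le2\de^2$, where $r\asymp\vr$. For small $\de$ it follows that
\begin{equation}\label{B}
\pt^jB\asymp\vr^{2-j}\quad(j=0,1,2),\qquad|\Lambda_0B-1|\le C\de^2.
\end{equation}
Also $B/\vr^2$ is a smooth function of $\vr/r\in[0,2]$, and hence
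\begin{equation}\label{Bsym}
|\pt_\vr^i\pt_r^jB|\le C_\de\,\vr^{2-i}r^{-j}\qquad(i+j\le3).
\end{equation}

\emph{Step 2: the weight and the multiplier.} Define $f(\vr)$ by $f(0)=f'(0)=0$ and $f''=(1-\chi(2\vr/\e))\mu$. Then $f=0$ for $\vr\le\e/2$ and $0\le f'\le C\tau$. For $\vr\ge\e$ we have $f''=\mu$ and $f'\ge c\tau$. Put
\[
\Phi(\vr,r)=\omega\chi(\vr/\e)B+Lf(\vr).
\]
For $\e\le\vr\le2\e$ and $j\le2$, \eqref{B} gives $|\pt^j(\chi(\vr/\e)B)|\le C\e^{2-j}$. We can therefore fix $L$, independently of $\de,K,\tau$, so that
\begin{equation}\label{Phi}
0\le\Phi\le C\tau,\qquad\pt\Phi\asymp\tau\vr/\ell,\qquad\pt^2\Phi\asymp\mu.
\end{equation}
On $\Sigma$ we take the following functions, evaluated at $(\vr(x),r(x))$:
\[
\phi=\Phi,\qquad\psi=\Lambda_0\Phi-\omega\chi(\vr/\e)(\Lambda_0B-1)+\de\mu.
\]
For $\vr\le\e/2$ we have $\psi=\omega+\de\mu(\vr)$. For $\vr\ge\e/2$ we have $r\ge\vr/2\ge c\ell$. With \eqref{Bsym}, both cases give
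\begin{equation}\label{Dpsi}
|D\psi|\le C_\de\,\tau\ell^{-2}\le C_\de\,\mu/\e.
\end{equation}
Thus $\psi$ is a multiplier, with $\psi_0=\omega+\de\mu(0)>0$.

\emph{Step 3: the error terms.} Write $n=D\vr$ and $e=e_N-n$. By the chain rule,
\begin{align*}
D\phi&=(\pt\Phi)\,n+\Phi_re,\\
D^2\phi&=(\pt^2\Phi)\,n\otimes n+\Phi_\vr D^2\vr+O\bigl((|\Phi_{\vr r}|+|\Phi_{rr}|)|e|\bigr),\\
\frac\kappa r\,e_N\cdot D\phi&=\frac\kappa r\,\pt\Phi+O\bigl(|\Phi_\vr||e|/r\bigr).
\end{align*}
By \eqref{Bsym},
\[
|\Phi_\vr|\le C_\de\frac{\tau\vr}\ell,\qquad|\Phi_r|\le C_\de\frac{\tau\vr^2}{\ell r},\qquad|\Phi_{\vr r}|+|\Phi_{rr}|\le C_\de\frac{\tau\vr}{\ell r}.
\]
So by \eqref{rho}, $|\Phi_re|\le C_\de\vr^{2\eta}\pt\Phi$, and the other remainders are at most $C_\de\tau\vr^{2\eta}/\ell\le C_\de\vr^\eta\mu$. If $\vr_1(\de)$ is small, then on $\Sigma$ we have $|n|=1+O(\de^2)$ and
\[
D\phi=\pt\Phi\,\bigl(n+O(\de^2)\bigr),\qquad D^2\phi=(\pt^2\Phi)\,n\otimes n+O(\de^2\mu),\qquad p=\de\mu+O(\de^2\mu).
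\]
In particular $\phi$ is admissible, and in (II) it increases with $r$. For small $\de$, \eqref{Phi} now gives $|p|\le2\de\mu\le\mu$ and
\[
2D^2\phi(Dz,Dz)+p|Dz|^2\ge\tfrac\de2\mu|Dz|^2,\qquad2D^2\phi(D\phi,D\phi)-p|D\phi|^2\ge c\mu(\tau\vr/\ell)^2.
\]
By \eqref{Dpsi} and $\e^{-2}=\omega/K$, we have $|zD\psi\cdot Dz|\le\frac\de4\mu|Dz|^2+C_\de K^{-1}\omega\mu z^2$. For $z\in V$ vanishing outside $\Sigma$ we conclude that
\begin{equation}\label{Q1}
\cQ(z)\ge c\,\mathcal J-\Bigl(C\de^2+\frac{C_\de}K\Bigr)\omega\int_\Om\mu z^2,\qquad
\mathcal J=\int_\Om\mu\Bigl(\de|Dz|^2+\frac{\tau^2\vr^2}{\ell^2}z^2\Bigr).
\end{equation}

\emph{Step 4: the boundary layer.} By \eqref{rho}, $\Div_\al(\vr n)$ is bounded and at least $\frac12$ on $\Sigma$, if $\vr_1$ is small. Lemma \ref{L:mult}(ii) with $X=\chi(\vr/\e)\vr n$ gives
\[
\int_{\{\vr\le\e\}}z^2\le C\int_{\{\vr\le2\e\}}\vr|z||Dz|+C\int_{\{\e\le\vr\le2\e\}}z^2.
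\]
Multiply by $\sqrt\de\,\omega^2$. On $\{\vr\le2\e\}$ we have $\mu\asymp\omega$, $\omega\vr\le3\tau\vr/\ell$ and
$\sqrt\de\,\omega\vr|z||Dz|\le\de|Dz|^2+\omega^2\vr^2z^2$.
On $\{\vr\ge\e\}$ we have $\omega\le\tau^2\le4(\tau\vr/\ell)^2$. It follows that $\sqrt\de\,\omega\int_\Om\mu z^2\le C\mathcal J$. Insert this into \eqref{Q1}, fix $\de$ small, and then fix $K$ large. With a new $c>0$,
\begin{equation}\label{Q2}
\cQ(z)\ge c\tau^2\int_\Om\mu z^2\df x.
\end{equation}

\subsection{Estimation for $\al\ge2$}

This concerns setting (II) only. For $R\ge1$ take
\[
\Sigma=\{\tfrac12\le\xi\le3R\},\qquad\phi=\tau(4-\xi/R)^2,\qquad\psi=\Lambda\phi,
\]
so that $p=0$. On $\Sigma$ we have $\phi_r\ge2\tau/R$, $\phi_{rr}=2\tau/R^2$ and $|\psi_r|=|b_r\phi_r+b\phi_{rr}|\le C\tau/R$. For $z\in V$ vanishing outside $\Sigma$, Young's inequality gives
\begin{equation}\label{Q3}
\cQ(z)\ge\int_\Sigma\Bigl(2\phi_{rr}\phi_r^2-\frac{\psi_r^2}{8\phi_{rr}}\Bigr)z^2\ge\Bigl(\frac{16\tau^3}{R^4}-C\tau\Bigr)\|z\|^2.
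\end{equation}

We now treat the two ranges together, with $R=1$ if $\al<2$. In both, $0\le\phi\le C_0\tau$ on $\Sigma$. Put
\[
\beta=16(C_0+4),\qquad\gamma(t)=\beta\tau\Bigl(\frac tT-\frac12\Bigr)^2.
\]
Then $|\gamma'|\le\beta\tau/T$ and $\gamma''=2\beta\tau/T^2$. If $\tau T/R^2$ is large, the term $2\gamma'p-\gamma''$ in Lemma \ref{L:comp} is absorbed by \eqref{Q2} or \eqref{Q3}. For \eqref{Q2} this uses $|p|\le\mu$ and $\mu\ge\tau/2$. We have proved the following estimate.

\begin{proposition}\label{P:carl}
In settings (I) and (II) there is $C_1=C_1(\Om,\al)\ge\sqrt\beta$ such that
\[
\|e^{\phi-\gamma}v\|_{L^2(Q)}\le T\,\|e^{\phi-\gamma}(\pt_t+\cA)v\|_{L^2(Q)}
\]
whenever $0<T\le1$, $\tau\ge C_1R^2/T$, and $v\in C_c^\infty((0,T);D(\cA))$ vanishes outside $\Sigma$.
\end{proposition}

\section{Observability}\label{S5}

We use the following special case of \cite[Theorem 5.1]{LM}.

\begin{lemma}[Logunov--Malinnikova]\label{L:LM}
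Let $\mathcal U\subset\R^n$ be a bounded domain, let $\mathcal U'\subset\mathcal U$ be compact, and let $m>0$. Let $\mathbf a$ be a symmetric, uniformly elliptic, Lipschitz matrix. There are $C>0$ and $\theta\in(0,1)$ such that
\[
\sup_{\mathcal U'}|\nabla u|\le C\bigl(\sup_F|\nabla u|\bigr)^\theta\bigl(\sup_{\mathcal U}|\nabla u|\bigr)^{1-\theta}
\]
for every solution of $\Div(\mathbf a\nabla u)=0$ in $\mathcal U$ and every $F\subset\mathcal U'$ that lies in a hyperplane and has $(n-1)$-dimensional measure at least $m$.
\end{lemma}

\begin{lemma}\label{L:local}
Let $\cK\subset\Om\cup\Ga_0$ be compact and let $m>0$. There are $C>0$ and $\theta\in(0,1)$ such that, for $0<T\le1$ and measurable $E\subset\Ga_*\times(0,T)$ with $|E|\ge mT$,
\[
\cN:=\sup_{\cK\times[T/8,T]}(|y|+|\nabla y|)\le e^{C/T}\cO^\theta\|y^0\|^{1-\theta},\qquad\cO:=\iint_E|\cB y|\df S\df t.
\]
\end{lemma}

\begin{proof}
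Normalize $\|y^0\|=1$. By \eqref{ell} we may assume $\cO\le1$. The exponent $\theta$ may decrease from line to line.

\emph{Step 1: analyticity in time.} Let $c_0=m/(4|\Ga_*|)$. The subset $E'$ of $E$ on which $t\ge c_0T$ and $|\cB y|\le4\cO/(mT)$ has measure at least $mT/2$. By Fubini's theorem, the set
\[
F=\bigl\{x\in\Ga_*:|\{t:(x,t)\in E'\}|\ge c_0T\bigr\}
\]
has measure at least $m/4$. Let $x\in F$. By \eqref{ell}, the function $\zeta\mapsto\cB y(x,T\zeta)$ is holomorphic for $\operatorname{Re}\zeta>0$, and it is bounded by $e^{C/T}$ on each fixed compact set. Its conjugate is the gradient of a harmonic function. So Lemma \ref{L:LM} with $n=2$ bounds it by $e^{C/T}\cO^\theta$ within distance $1/16$ of $[1/8,1]$. By Cauchy's estimates,
\begin{equation}\label{jet}
|\pt_t^j\cB y(x,t)|\le j!\,(16/T)^je^{C/T}\cO^\theta\qquad(x\in F,\ T/8\le t\le T,\ j\ge0).
\end{equation}

\emph{Step 2: elliptic lifting.} Fix $t\in[T/8,T]$ and put
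\[
U(\cdot,\sigma)=\cosh(\sigma\sqrt\cA)\,y(t)=\sum_{j\ge0}\frac{\sigma^{2j}}{(2j)!}(-\pt_t)^jy(t).
\]
Then $\pt_\sigma^2U+\Lambda U=0$. By \eqref{ell} and the spectral theorem, $U$ is bounded by $e^{C/T}$ in $C^{1,1/2}(\cK'\times[-2,2])$, for each compact $\cK'\subset\Om\cup\Ga_0$. Since $(2j)!\ge j!^2$, \eqref{jet} gives $|\cB U|\le e^{C/T}\cO^\theta$ on $F\times(-1,1)$.

Cover $\Ga_*$ by finitely many small cubes in the charts of Section \ref{S:refl}. One of them contains a part $F_1$ of $F$ with $|F_1|\ge c$. We claim that
\begin{equation}\label{gradU}
|\nabla_{x,\sigma}U|\le e^{C/T}\cO^\theta
\end{equation}
on at least half of $F_1\times(-1,1)$. In the Dirichlet case this is clear, because the tangential derivatives vanish.

In the Neumann case the conormal derivative vanishes. Divide $U$ by $e^{C/T}$, so that its $C^{1,1/2}$ norm in the chart is at most $1$ and $|U|\le\e:=\cO^\theta$ on $F_1\times(-1,1)$. Let $\pt_i$ be a tangential coordinate derivative, possibly $\pt_\sigma$, and let $0<\lambda\le1$. Cut each line in that direction into intervals of length $\lambda^2/4$. If $|\pt_iU|>\lambda$ somewhere on such an interval, then $|\pt_iU|\ge\lambda/2$ on all of it. In that case $\{|U|\le\e\}$ occupies length at most $4\e/\lambda$ of the interval. Hence $\{|U|\le\e,\ |\pt_iU|>\lambda\}$ has measure at most $C\e\lambda^{-3}$; for $\lambda>1$ it is empty. Taking $\lambda$ to be a large multiple of $\e^{1/3}$, or $\lambda\to0$ if $\e=0$, proves the claim.

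\emph{Step 3: propagation.} Since $\Om$ is connected, we can add finitely many interior balls and boundary charts, fixed in advance, so that the union is connected and contains $\cK$. In each boundary chart, reflect $U$ as in Section \ref{S:refl}. Apply Lemma \ref{L:LM} with $n=N+1$, taking $\mathcal U'$ to be a closed chart times $[-1,1]$ and $\mathcal U$ a slightly larger chart times $(-2,2)$. Start from the set found in Step 2, and pass from chart to chart through the overlaps. This gives \eqref{gradU} on the whole union times $[-1,1]$.

Finally, $|U(\cdot,0)|\le e^{C/T}\cO^\theta$ on $F$ in both cases. Integration along paths gives the same bound on $\cK$. Since $U(\cdot,0)=y(t)$, the lemma follows.
\end{proof}

For $\tau\ge1$ put $R(\tau)=1$ if $\al<2$. If $\al\ge2$, regard $W$ as a nonincreasing function $\widetilde W(\xi)$ of the depth, and put
\[
R(\tau)=\inf\{R\ge1:R\ge\tau\widetilde W(R)\}.
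\]
Then $R(\tau)$ is finite and nondecreasing, and
\begin{equation}\label{R}
\widetilde W(\xi)\le R(\tau)/\tau\ \text{ for }\xi>R(\tau),\qquad\tau>\xi/\widetilde W(\xi)\ \text{ for }1\le\xi<R(\tau).
\end{equation}
In both cases let
\[
T_\tau=\frac{C_1R(\tau)^2}\tau,\qquad\Psi(\tau)=\int_\tau^\infty\frac{R(\lambda)^2}{\lambda^2}\df\lambda.
\]

\begin{lemma}\label{L:step}
In settings (I) and (II), for each $m>0$ there are $q,\tau_*\ge1$ with the following property. If $\tau\ge\tau_*$, $T=T_\tau\le1$, and $E\subset\Ga_*\times(0,T)$ satisfies $|E|\ge mT$, then
\[
\|y(T)\|\le e^{q\tau}\iint_E|\cB y|\df S\df t+e^{-\tau}\|y^0\|.
\]
\end{lemma}

\begin{proof}
Write $R=R(\tau)$. Define a cutoff $\chi_0$, a compact set $\cK\subset\Om\cup\Ga_0$ and a set $G\subset\Om$ by
\[
\begin{array}{llll}
\chi_0=\chi(2\vr/\vr_1),&\cK=\overline{\Om\cap\{\vr\ge\vr_1/2\}},&G=\Om&\text{if }\al<2,\\[3pt]
\chi_0=(1-\chi(2\xi))\,\chi(\xi/R-1),&\cK=\overline{\Om\cap\{\xi\le1\}},&G=\Om\cap\{\xi\le R\}&\text{if }\al\ge2.
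\end{array}
\]
Take $\zeta\in C_c^\infty(T/8,T)$ with $0\le\zeta\le1$, $\zeta=1$ on $[T/4,3T/4]$ and $|\zeta'|\le C/T$. We apply Proposition \ref{P:carl} to $v=\zeta\chi_0y$, for which
\[
(\pt_t+\cA)v=\zeta'\chi_0y-\zeta(2D\chi_0\cdot Dy+y\Lambda\chi_0).
\]
Let $J=\{t:|t/T-\frac12|\le\beta^{-1/2}\}$. Put $\phi_*=0$ if $\al<2$ and $\phi_*=9\tau$ if $\al\ge2$. On $(G\setminus\cK)\times J$ we have $v=y$ and $\phi-\gamma\ge\phi_*-\tau$. On $\Sigma\times\supp\zeta'$ we have $\phi-\gamma\le-4\tau$. The functions $D\chi_0$ and $\Lambda\chi_0$ are bounded uniformly in $R$. They vanish outside $\cK$, except that for $\al\ge2$ they also live on $\{2R\le\xi\le3R\}$, where $\phi\le\phi_*-4\tau$. With the energy estimate, this gives
\begin{equation}\label{GJ}
\|y\|_{L^2(G\times J)}\le Ce^{(C_0+1)\tau}\cN+Ce^{-3\tau}\|y^0\|.
\end{equation}

Let $\lambda=\tau^2/R^2$. Then $\fq(y,y)\ge\lambda\|y\|^2_{L^2(\Om\setminus G)}$. This is trivial for $\al<2$. For $\al\ge2$ it follows from \eqref{R} and the Poincar\'e inequality on each section. Hence
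\[
\frac{\mathrm d}{\mathrm dt}\|y\|^2\le-2\lambda\|y\|^2+2\lambda\|y\|_{L^2(G)}^2.
\]
Integrate over $J$, and note that $\lambda|J|=2C_1\beta^{-1/2}\tau\ge2\tau$. With \eqref{GJ} we get
\[
\|y(T)\|\le e^{-2\tau}\|y^0\|+\sqrt2\,\tau\|y\|_{L^2(G\times J)}\le e^{C\tau}\cN+Ce^{-2\tau}\|y^0\|.
\]
Since $1/T\le\tau$, Lemma \ref{L:local} and Young's inequality give $e^{C\tau}\cN\le e^{q\tau}\cO+e^{-2\tau}\|y^0\|$ for some $q$. It remains to take $\tau_*$ large.
\end{proof}

\begin{proposition}\label{P:obs}
In settings (I) and (II), for each $m>0$ there are $c,q>0$ such that
\[
\|y(T)\|\le e^{q\tau}\iint_E|\cB y|\df S\df t
\]
whenever $0<T\le1$, $E\subset\Ga_*\times(0,T)$, $|E|\ge mT$, $\tau\ge1$ and $\Psi(\tau)\le cT$.
\end{proposition}

\begin{proof}
Take $q$ and $\tau_*$ from Lemma \ref{L:step}, with $m/2$ in place of $m$. Put $\tau_j=(1+1/q)^j\tau$ and $T_j=T_{\tau_j}$. Since $R(\cdot)$ is nondecreasing,
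\[
T_j\le C_1(q+1)\int_{\tau_j}^{\tau_{j+1}}R(\lambda)^2\lambda^{-2}\df\lambda.
\]
Also $\Psi(\tau)\ge1/\tau$. So for small $c$ we have $\tau\ge\tau_*$ and $|\Ga_*|\sum_jT_j<mT/2$. In particular all $T_j\le1$.

We select intervals $I_j=(t_j-T_j,t_j)$, starting at $T$ and moving to the left. At stage $j$ we examine consecutive intervals of length $T_j$. We discard those over which $E$ has measure less than $mT_j/2$. The first one not discarded is $I_j$, and we then pass to stage $j+1$.

This procedure never runs out of room. If less than $T_j$ were left at stage $j$, we would have
\[
|E|\le mT/2+|\Ga_*|(T_0+\dots+T_j)<mT.
\]
Let $E_j=E\cap(\Ga_*\times I_j)$. We have $t_{j+1}\le t_j-T_j$ and $(q+1)\tau_j=q\tau_{j+1}$. So Lemma \ref{L:step} on $I_j$ gives
\[
e^{-q\tau_j}\|y(t_j)\|-e^{-q\tau_{j+1}}\|y(t_{j+1})\|\le\iint_{E_j}|\cB y|\df S\df t.
\]
Sum over $j\ge0$ and use $\|y(T)\|\le\|y(t_0)\|$.
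\end{proof}

\begin{proof}[Proof of Theorems \ref{T1}(i) and \ref{T2}(i)]
If $\al<2$, then $\Psi(\tau)=1/\tau$, and Proposition \ref{P:obs} is \eqref{obs}. No constant in its proof depends on the boundary condition outside $\Ga_0$.

Let $\al\ge2$. Write $R(\lambda)^2=1+\int_1^{R(\lambda)}2\xi\df\xi$. By \eqref{R} and Fubini's theorem,
\[
\Psi(1)\le1+\int_1^\infty2\xi\int_{\xi/\widetilde W(\xi)}^\infty\frac{\mathrm d\lambda}{\lambda^2}\df\xi=1+2\int_1^\infty\widetilde W\df\xi\le1+2I.
\]
If $I<\infty$, then $\Psi(\tau)\to0$ as $\tau\to\infty$. Given $E$, choose a compact $\Ga_*\subset\Ga$ and a time interval of length at most $1$ whose product meets $E$ in positive measure. Apply Proposition \ref{P:obs} there, and use that $\|y(t)\|$ is nonincreasing.
\end{proof}

\section{Optimality}\label{S6}

We need the Davies--Gaffney estimate. Let $g\ge0$ be bounded, with $|Dg|\le1$ and $g=0$ on $\supp y^0$. Assume that $g$ equals a constant outside a compact subset of $\Om$, or that $V=H^1_{\al,0}$. Testing the equation with $e^{2\lambda g}y$ gives $\|e^{\lambda g}y(t)\|\le e^{\lambda^2t}\|y^0\|$. With $\lambda=R/(2t)$,
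\begin{equation}\label{DG}
\|y(t)\|_{L^2(\{g\ge R\})}\le e^{-R^2/(4t)}\|y^0\|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}(ii) and (iii)]
Fix $0\ne y^0\in C_c^\infty(\Om)$. Let $g$ be the minimum of a small $R>0$ and the distance to $\supp y^0$ in the coordinates $(x',r)$. For $T\le1$, \eqref{par} and \eqref{DG} bound the observation by $Ce^{-R^2/(4T)}$. On the other hand $\|y(T)\|\ge\|y(1)\|>0$. This proves (ii).

In (iii), $\Om$ contains a cylinder $B'\times(0,s_0)$. Put $y_n^0=\sqrt n\,u(x',ns)$, where $u\in C_c^\infty(B'\times(0,s_0))$ and $\|u\|=1$. Then $\|y_n^0\|=1$, $y_n^0\rightharpoonup0$, and $\fq(y_n^0,y_n^0)\le C(1+n^{2-\al})\le C$. By Jensen's inequality for the spectral measure, $\|y_n(T)\|\ge e^{-CT}$.

Let $O=\Om\cap\{s>s_1\}$, where $s_1>0$ and $\Ga_*\subset\{s>s_1\}$. For each $t>0$, $y_n(t)$ is bounded in $H^1_\al$ and tends weakly to $0$, so it tends to $0$ in $L^2(O)$. By dominated convergence and \eqref{par}, the observation tends to $0$.
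\end{proof}

From now on we consider the Dirichlet problem, with $\Om$ convex and $\al\ge2$. We decrease $\de_0$ so that $\Ga_*\subset\{s>\de_0\}$, and put $O=\Om\cap\{s>\de_0\}$. This does not affect the finiteness of $I$.

\subsection{A positive solution}

Let $d(x)=\dist(x',\pt\Om_s)$, and let $\iota(\xi)$ be the inradius of the section at depth $\xi\ge0$. It is continuous and nonincreasing. The sections are convex, so $\iota\asymp\widetilde W$, by domain monotonicity and Hardy's inequality $\lambda_1\ge1/(4\iota^2)$. If $(x_0',0)\in\Ga_N^0$, convexity gives
\begin{equation}\label{contr}
\Om_{\vt s}\supset\vt\Om_s+(1-\vt)x_0'\qquad(0<\vt\le1).
\end{equation}
Since $|\mathrm d\log s/\mathrm d\xi|=s^{\al/2-1}\le C$, it follows that $\iota(\xi+1)\ge c\,\iota(\xi)$. Put
\[
w(\xi)=\int_\xi^{\xi+1}\iota(\sigma)\df\sigma,\qquad M(\xi)=\frac\xi{w(\xi)}.
\]
Then $w$ is $C^1$ and nonincreasing, $w'$ is bounded, and $c\iota\le w\le\iota$. The function $M$ is a $C^1$ diffeomorphism of $[0,\infty)$. Moreover $I<\infty$ if and only if $\int_0^\infty w<\infty$.

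Call an affine function $l(x)$ \emph{supporting} if $l>0$ on $\Om$ and $|\nabla_{x'}l|=1$. Every supporting function satisfies $l\ge d$. For each $x\in\Om$ there is one with $l(x)=d(x)$: take a supporting hyperplane of $\Om$ at the point of $\pt\Om_s\times\{s\}$ nearest to $x$. We have $|Dl|\ge1$ and $|\Lambda l|\le\al s^{\al/2-1}|Dl|\le C|Dl|$. So there is $\lambda_0\ge1$ such that, for every supporting $l$,
\begin{equation}\label{super}
(\lambda_0-\Lambda)\sqrt l\ge\sqrt l\,\Bigl(1+\frac{|Dl|^2}{8l^2}\Bigr)\ge c.
\end{equation}
Define
\[
h=(\cA+\lambda_0)^{-1}1_O,\qquad h_1=(\cA+\lambda_0+1)^{-1}1_O.
\]
Then $0<h_1\le h$, and both functions are smooth in $\Om\cap\{\xi>0\}$. By \eqref{super} and the weak maximum principle, $h\le C_*\sqrt l$ for every supporting $l$. Hence
\[
Y:=\log\bigl(C_*\sqrt d/h\bigr)\ge0.
\]

\begin{lemma}\label{L:h}
There is $K\ge1$ such that, for $\xi\ge1$,
\[
\max\{Y,-\log h\}\le\tfrac K2\bigl(M(\xi)+(dw)^{-1/2}\bigr).
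\]
\end{lemma}

\begin{proof}
Let $\xi(x)\ge1$. By \eqref{mono} and \eqref{contr}, the ball of radius $c\,d(x)$ about $x$ in the coordinates $(x',r)$ lies in $\tOm\cap\{\xi>0\}$. There $h$ is a positive solution of $\Delta h+b\,\pt_rh=\lambda_0h$, with $b$ bounded. Harnack's inequality and the interior gradient estimate give $|D\log h|\le C/d$.

We integrate this bound along three segments. First go horizontally from $x$ to a center of a largest ball in its section. At parameter $t\in(0,1)$ we have $d\ge(1-t)d(x)+t\iota\ge2\sqrt{t(1-t)d(x)\iota}$. So this segment contributes at most $C(d(x)w)^{-1/2}$. Next go vertically up to depth $1$. By \eqref{mono}, $d\ge\iota(\xi)$ on this segment, which contributes at most $CM(\xi)$. Finally go horizontally to a fixed center at depth $1$. This contributes at most $C(\iota(\xi)\iota(1))^{-1/2}\le CM(\xi)$. Since $d$ is bounded and $M(\xi)\ge M(1)>0$, the lemma follows.
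\end{proof}

Suppose that $\cost(T)<\infty$. Let $y^0\ge0$ vanish on $O$, so that $y\ge0$. By \eqref{par},
\begin{equation}\label{pos}
(y^0,h)=\int_0^\infty e^{-\lambda_0t}\int_Oy\le\iint_{O\times(0,T)}y+C\|y(T)\|\le C(1+\cost(T))\iint_{O\times(0,T)}y.
\end{equation}
Here $C$ is uniform for bounded $T$.

\subsection{Necessity of the integral condition}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
If $I=\infty$, then $\al\ge2$ and $\int_0^\infty w=\infty$. Suppose that $\cost(T)<\infty$. The last integral in \eqref{pos} is at most $e^{(\lambda_0+1)T}(y^0,h_1)$. As $y^0\ge0$ is arbitrary, there is $c_1>0$ with
\begin{equation}\label{ratio}
c_1\le h_1/h\le1\qquad\text{on }\{\xi>0\}.
\end{equation}
On this set consider $\cL u=\Lambda u+2D\log h\cdot Du$. It satisfies $\cL(u/h)=(\Lambda-\lambda_0)u/h$. In particular $\cL(h_1/h)=h_1/h$ and $\cL(-1/h)\ge0$.

\emph{Step 1: the comparison function.} Put
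\[
P(Y)=\int_0^Yw\bigl(M^{-1}(\sigma/K)\bigr)^2\df\sigma.
\]
This function is $C^2$, increasing and concave on $[0,\infty)$, and
\begin{equation}\label{P}
P(KM(\xi))=K\int_0^\xi w^2M'=K\Bigl(2\int_0^\xi w-\xi w(\xi)\Bigr)\le2K\int_0^\xi w.
\end{equation}
Let $\xi_0=\sqrt{48K}$ and $\xi_1>\xi_0$. Define $F$ by $F(0)=0$ and $F'(\xi)=(2\chi(\xi-\xi_1)-1)w(\xi)$. Then $F'=w$ on $[0,\xi_1]$, $|F'|\le w$, $|F''|\le C$, and $F(\xi)\to-\infty$ as $\xi\to\infty$. For $\e>0$, and a constant $C_2$ fixed below, put
\[
Z=F(\xi)-\frac{P(Y)}{4K}+C_2\frac{h_1}h-\frac\e h\qquad\text{on }\Om\cap\{\xi\ge\xi_0\}.
\]
It tends to $-\infty$ as $\xi\to\infty$, and also at $\pt\Om$, where $h\to0$. So it attains its maximum.

\emph{Step 2: the maximum lies on $\{\xi=\xi_0\}$.} Suppose that it is attained at a point $x$ with $\xi>\xi_0$. In the definition of $Y$, replace $d$ by a supporting $l$ with $l(x)=d(x)$. This does not increase $Z$ and does not change $Z(x)$. The new $Z$ is $C^2$, so $\cL Z(x)\le0$.

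Let $\mathcal E^2=|DY|^2+|Dl|^2/(8l^2)$. Since $e^Y=C_*\sqrt l/h$, \eqref{super} gives
\[
-\cL Y=|DY|^2+\frac{(\lambda_0-\Lambda)\sqrt l}{\sqrt l}\ge\mathcal E^2.
\]
Also $|D\log h|=|Dl/(2l)-DY|\le2\mathcal E$, and $\mathcal E\ge1/(3d)$ at $x$. As $P$ is concave,
\begin{equation}\label{LZ}
\cL\Bigl(F-\frac{P(Y)}{4K}\Bigr)\ge\frac{P'(Y)}{4K}\mathcal E^2-4w\mathcal E-C.
\end{equation}
If $Y\le KM(\xi)$ at $x$, then $P'(Y)\ge w^2$, and the right side of \eqref{LZ} is at least $-16K-C$.

If $Y>KM(\xi)$, then $Y\le K(dw)^{-1/2}$ by Lemma \ref{L:h}. With $\xi'=M^{-1}(Y/K)>\xi$ we find
\[
P'(Y)=w(\xi')^2=(K\xi'/Y)^2\ge\xi_0^2\,dw.
\]
Hence $P'(Y)\mathcal E\ge16Kw$, and the right side of \eqref{LZ} is at least $-C$.

In both cases \eqref{ratio} gives $\cL Z(x)\ge c_1C_2-16K-C$. This is positive for a suitable $C_2$, independent of $\xi_1$ and $\e$, and we have a contradiction.

\emph{Step 3: conclusion.} It follows that $Z\le\int_0^{\xi_0}w+C_2$. Let $\e\to0$, and evaluate at a center of a largest ball in the section at depth $\xi_1$. There $d\ge w$, so $Y\le KM(\xi_1)$ by Lemma \ref{L:h}. By \eqref{P},
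\[
\frac12\int_0^{\xi_1}w\le\int_0^{\xi_0}w+C_2.
\]
Since $\xi_1$ is arbitrary, this contradicts $\int_0^\infty w=\infty$.
\end{proof}

\subsection{The cost in small time}

\begin{proof}[Proof of Theorem \ref{T2}(iii)]
The case $\al<2$ follows from Theorems \ref{T2}(i) and \ref{T1}(ii). Let $\al\ge2$, $T\le1$ and $R\ge1$.

Take $y^0=h1_{\{\xi>R\}}$. By \eqref{pos} and \eqref{DG}, $\|y^0\|\le C(1+\cost(T))e^{-R^2/(4T)}$. Consider, in the coordinates $(x',r)$, the ball of radius $c\,w(R)$ about a center at depth $R+1$. On this ball $h\ge e^{-CM(R)}$ by Lemma \ref{L:h}. Its measure is at least $c\,w(R)^Ne^{-CR}\ge e^{-CM(R)}$. Therefore
\begin{equation}\label{low}
\log(1+\cost(T))\ge\frac{R^2}{4T}-CM(R).
\end{equation}

If $\al=2$, then $w\asymp\widetilde W\asymp e^{-a\xi}$. The choice $R=\frac1{2a}\log\frac1T$ in \eqref{low} gives the lower bound. For large $\tau$ we have $R(\tau)\le C\log\tau$, and so $\Psi(\tau)\le C\tau^{-1}\log^2\tau$. Proposition \ref{P:obs} with $E=\Ga_*\times(0,T)$ and $\tau=CT^{-1}\log^2(1/T)$ gives the upper bound.

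If $2<\al<2+2a$, then $w\asymp\widetilde W\asymp\xi^{-j}$ for $\xi\ge1$, where $j=2a/(\al-2)>1$. The choice $R^{j-1}=c/T$ in \eqref{low} gives $\log\cost(T)\ge cT^{-(j+1)/(j-1)}$. Also $R(\tau)\le C\tau^{1/(j+1)}$, and so $\Psi(\tau)\le C\tau^{-(j-1)/(j+1)}$. Proposition \ref{P:obs} gives the matching upper bound. Finally,
\[
\frac{j+1}{j-1}=\frac{2a+\al-2}{2a-\al+2}.\qedhere
\]
\end{proof}

\end{document}
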